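# Sequential Signal Detection with Shared Unknown Distributions and an Arbitrary Number of Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential identification of signals among $K$ data streams when the signals share one unknown distribution and the noises share another. Xing, Chaudhuri and Chen found the optimal expected sample size for fixed $K$ as both familywise error levels vanish. We find it, with its exact first-order constant, whenever the levels vanish or $K$ diverges. The relative rates and the number of signals are arbitrary, and the hypotheses may be nonparametric. We prove a universal lower bound and give one test that controls both error rates and attains the bound in all these regimes. If signals and noises both grow in number, however slowly, ignorance of the two distributions costs nothing to first order. If the number of signals is fixed, the constant contains a sparse-mixture detection boundary, and the least favorable alternative can have polynomially many signals. The earlier test needs order $K$ observations per stream in regimes where order $\log K$ suffices.

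**Index Terms:** Asymptotic optimality, composite hypotheses, detection boundary, many streams, sequential multiple testing.

## I. Introduction

Spectrum sensing, fault isolation and biological screening all require deciding, while data arrive, which of many streams carry a signal. The number of streams $K$ can be as large as the reciprocal of the tolerated error probability, or larger. An asymptotic theory should therefore let $K$ grow.

For fixed $K$, sequential multiple testing is well understood. First-order optimal tests are given in [2] for simple hypotheses and in [3] for composite ones. Second-order results for simple hypotheses appear in [4]. Degenne and Serré [5] characterize first-order identification rates in general dominated models with a fixed number of sources.

The model in which signals share one parameter and noises share another was considered in [6]. It was solved for fixed $K$ by Xing, Chaudhuri and Chen [1], the work closest to ours. Their theorem assumes a complete-convergence condition, which they verify for exponential families with compact parameter sets. The same structure underlies universal outlier testing [7], [8], where the known-distribution exponent is recovered if $K\to\infty$ *after* the sample size [7]. Many streams are treated with a fixed sample size in [9]–[11], and with adaptive sampling in [12]. To our knowledge, the optimal expected sample size in the model of [1] has not been determined when $\log K$ is comparable to the logarithms of the error levels.

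This paper makes three contributions.

1. We obtain the exact first-order optimum along arbitrary sequences of $K$, the signal set and the error levels. Fixed levels are included when $K\to\infty$.
2. We construct a single test that attains it, for a broad family of parametric and nonparametric hypotheses.
3. We identify an obstruction that is absent for fixed $K$: one conspicuous signal may be the most extreme member of a large, otherwise undetectable group of weak signals.

Our formula reduces to that of [1] for fixed $K$ and compact exponential families. The new content is the case $K\to\infty$. Proofs and supporting lemmas are in the appendices.

## II. Problem formulation

We observe independent i.i.d. streams $\{X_k(n),\,n\ge1\}$, $k\in[K]$, with values in a standard Borel space. Let $\Theta^0,\Theta^1$ be disjoint non-empty classes of distributions $\theta$, with densities $f_\theta$ relative to a $\sigma$-finite measure $\nu$.

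A joint parameter is a triple $\boldsymbol\theta=(A,\theta^0,\theta^1)$ with $A\subseteq[K]$ and $\theta^i\in\Theta^i$. Streams in $A_1=A$ are signals, with law $\theta^1$. Streams in $A_0=[K]\setminus A$ are noises, with law $\theta^0$. We write $m_i=|A_i|$ and $s=m_1$, and denote the set of joint parameters by $\mathcal S$.

A test $(T,D)$ consists of a stopping time $T$ and a set $D\subseteq[K]$ chosen at time $T$. Independent randomization is allowed. The class $\Delta(\alpha,\beta)$ contains the tests that, for every $\boldsymbol\theta\in\mathcal S$, stop almost surely and satisfy
$$
\mathrm P_{\boldsymbol\theta}(D\not\subseteq A)\le\alpha,\qquad \mathrm P_{\boldsymbol\theta}(D\not\supseteq A)\le\beta .
$$
With $\pi$ ranging over relabelings of the streams, define
$$
\mathcal L_{\boldsymbol\theta}=\inf_{\Delta(\alpha,\beta)}\mathrm E_{\boldsymbol\theta}[T],\qquad
\mathcal L^*_{\boldsymbol\theta}=\inf_{\Delta(\alpha,\beta)}\max_\pi \mathrm E_{\pi\boldsymbol\theta}[T].
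$$

**Remark 1.** The benchmark of [1] is $\mathcal L_{\boldsymbol\theta}$, which lets a test be tailored to the positions of the signals. In $\mathcal L^*_{\boldsymbol\theta}$ it may be tailored to $s,\theta^0,\theta^1$, but not to the positions. Such benchmarks are standard in bandit identification [13]. If some test attains $\mathcal L_{\boldsymbol\theta}$ to first order at all relabelings, then $\mathcal L^*_{\boldsymbol\theta}\sim\mathcal L_{\boldsymbol\theta}$. Attaining $\mathcal L^*_{\boldsymbol\theta}$ thus gives optimality in the sense of [1] whenever that is possible.

Let $I$ denote Kullback–Leibler divergence. In all asymptotic statements, $\theta^0,\theta^1$ are fixed, with $I_{01}=I(\theta^0,\theta^1)$ and $I_{10}=I(\theta^1,\theta^0)$ finite. The quantities $K,A,\alpha,\beta$ vary along any sequence such that
$$
K/\max(\alpha,\beta)\to\infty,\qquad \limsup\,(\alpha+\beta)<1. \tag{1}
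$$

## III. Universal lower bound

### A. Notations and assumptions

Fix a sequence of sets generating the $\sigma$-field of the sample space. Their indicators identify that space with a Borel subset of $\mathbb X=\{0,1\}^{\mathbb N}$. A *cell of level $d$* is obtained by fixing the first $d$ coordinates.

Let $\mathcal M$ be the set of probability measures on $\mathbb X$, with the topology of convergence on every cell. It is compact and metrizable, and $I$ is jointly lower semicontinuous on it. Write $\bar\Theta^i$ for the closure of $\Theta^i$, and $f_R$ for the density of the $\nu$-absolutely continuous part of $R\in\mathcal M$. We assume:

**(A1)** $\Theta^0\cap\bar\Theta^1=\Theta^1\cap\bar\Theta^0=\emptyset$.

**(A2)** $\inf_{\theta\in\Theta^i}\int(f_R-f_\theta)_+\,d\nu=0$ for every $R\in\bar\Theta^i$, $i=0,1$.

**Remark 2.** Condition (A2) holds for every class that is totally bounded in $L^1(\nu)$, including the compact exponential families in [1]. With singletons or dyadic cubes as generating sets, it also holds for:

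- every class on a countable sample space;
- every subset of a location family of Lebesgue densities;
- all densities on $[0,1]$ with mean below, or above, a given number.

Given (A2), condition (A1) is necessary. Otherwise a member of one class is a total-variation limit of the other, and $\Delta(\alpha,\beta)$ is empty for $\alpha+\beta<1$. The two closures may intersect, so no indifference zone is needed.

For $p>1$ let $D_p(R,P)=\frac1{p-1}\log\int(dR/dP)^p\,dP$ be the Rényi divergence, which is infinite unless $R\ll P$. For $r\ge0$ define
$$
g(r;P,R)=\min\{I(Q,R):Q\in\mathcal M,\ I(Q,P)\le r\},
$$
$$
h(r;P,R)=\sup_{1<p\le2}\frac{p-1}{p}\big(r-D_p(R,P)\big)_+ .
$$
The function $g$ is Hoeffding's exponent [14]. The function $h$ is a form of the sparse-mixture detection boundary of Ingster [15] and Donoho and Jin [16], generalized in [17], [18]. With $n$ observations per stream, about $e^{nh}$ streams of law $R$ can hide among $e^{nr}$ streams of law $P$. Finally, set
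$$
V(r)=\inf_{R\in\bar\Theta^1}\Big\{g(r;\theta^0,R)+s\min\big[I(\theta^1,R)-h(r;\theta^0,R),\ I_{10}-r\big]\Big\}. \tag{2}
$$

### B. Universal lower bound

The scale of the problem is
$$
\lambda=\log K+|\log\alpha|\,1\{s>0\}+|\log\beta|\,1\{s<K\},
$$
which diverges under (1). Call a sequence *regular* if each $m_i$ is constant or tends to infinity, and
$$
\frac{\log (m_i\vee1)}{\lambda}\to x_i,\qquad
\frac{|\log\alpha|\,1\{s>0\}}{\lambda}\to a,\qquad
\frac{|\log\beta|\,1\{s<K\}}{\lambda}\to b .
$$
Then $\max(x_0,x_1)+a+b=1$. Every sequence has a regular subsequence.

For a regular sequence, let $t^*$ be the supremum of the numbers $t>0$ that are *blocked* in the following sense.

**Case 1: $m_0,m_1$ constant.** Let $\bar I^0$ be the infimum of the divergence from the joint law $\boldsymbol\theta$ to the joint laws $(B,R^0,R^1)$ with $R^i\in\bar\Theta^i$ and $B\not\subseteq A$. Define $\bar I^1$ likewise with $B\not\supseteq A$, where $\inf\emptyset=\infty$. Both are positive by (A1). Then $t$ is blocked if
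$$
t\bar I^0\le b\quad\text{or}\quad t\bar I^1\le a .
$$

**Case 2: $m_0,m_1\to\infty$.** Here $t$ is blocked if
$$
t\,g(x_0/t;\theta^0,\theta^1)\le x_1+b\quad\text{or}\quad t\,g(x_1/t;\theta^1,\theta^0)\le x_0+a. \tag{3}
$$

**Case 3: $s$ constant, $m_0\to\infty$.** Here $t$ is blocked if
$$
tV(x_0/t)\le b,\quad\text{or}\quad s\ge1\ \text{ and }\ tI_{10}\le x_0+a. \tag{4}
$$

The remaining case is Case 3 with signals and noises, and $\alpha$ and $\beta$, exchanged. We do not treat it separately.

**Theorem III.1.** Assume (A1) and (A2). Along every regular sequence satisfying (1),
$$
\liminf\frac{\mathcal L^*_{\boldsymbol\theta}}{(1-\alpha-\beta)\lambda}\ge t^*>0 .
$$
If $\log K=o(\lambda)$, the same bound holds for $\mathcal L_{\boldsymbol\theta}$.

### C. Comparison

For closed classes, Case 1 gives the constant of [1]. In Case 2 the classes do not appear at all, so the constant is the same as when $\theta^0$ and $\theta^1$ are known.

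In Case 3, the terms of (2) describe how the data could arise when the signal law is $R$ and some signals are being missed.

- A missed signal must resemble one of the noises. This has exponent $g$.
- Each of the $s$ conspicuous streams could be an extreme noise. This has exponent $I_{10}-r$.
- Each could instead be an extreme signal of law $R$. This has exponent $I(\theta^1,R)-h$, because there may be $e^{nh}$ hidden signals to draw from.

Section V shows that $h$ cannot be dropped.

## IV. The proposed test

### A. Notations

Let $\hat Q_k(n)$ be the empirical distribution of stream $k$ at time $n$. A *box of level $d$* is a set of laws defined by requiring the mass of each level-$d$ cell to lie in an open interval with rational endpoints. Let $\mathcal U$ be the countable family of finite unions of boxes.

List, in any fixed order, the following questions about a stream:
$$
\text{“}\hat Q_k(n)\in U\text{?”}\quad(U\in\mathcal U),\qquad\qquad \text{“}X_k(1)\in C\text{?”}\quad(C\text{ a cell}).
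$$
The first $\lfloor\frac12\log_2n\rfloor$ questions divide $\mathbb X^n$ into at most $\sqrt n$ *bins*.

For $S\subseteq[K]$ and $E\subseteq\mathbb X^n$, let $N(S,E)$ count the streams in $S$ whose first $n$ observations fall in $E$. Write $R^{\otimes n}(E)$ for the probability of $E$ under law $R$. A set $U\subseteq\mathcal M$ also stands for the event that the empirical distribution lies in $U$. With $\psi(N,\mu)=N\log(N/\mu)-N+\mu\ge0$, define
$$
G_n(S,R)=\sum_{\text{bins }E}\psi\big(N(S,E),\,|S|R^{\otimes n}(E)\big),
$$
$$
G_n(B)=\inf_{R\in\Theta^0}G_n([K]\setminus B,R)+\inf_{R\in\Theta^1}G_n(B,R).
$$

The statistic $G_n(S,R)$ is Hoeffding's multinomial deviance [14], with each whole stream counted as one observation. Divergences of this kind are used for sparse detection in [19]. Compactness and Sanov's theorem are used for nonparametric sequential tests in [20].

### B. Description

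Given thresholds $z_n(\gamma)$, define
$$
\mathcal C_n(\gamma)=\{B\subseteq[K]:G_n(B)<z_n(\gamma)\},\qquad \hat A(n)=\bigcup_{B\in\mathcal C_n(\beta)}B .
$$
The proposed test is
$$
\hat T=\inf\{n\ge1:\hat A(n)\subseteq B\text{ for all }B\in\mathcal C_n(\alpha)\},\qquad \hat D=\hat A(\hat T).
$$
It stops once every stream that might be a signal at level $\beta$ must be a signal at level $\alpha$.

For levels that do not vanish we use a randomized version $(T^*,D^*)$. Put $\varepsilon=1/\log(eK/\max(\alpha,\beta))$. With probability $(1-\varepsilon)\alpha$, stop at time 1 and declare $[K]$. With probability $(1-\varepsilon)\beta$, stop at time 1 and declare $\emptyset$. Otherwise run $(\hat T,\hat D)$ at levels $(\varepsilon\alpha,\varepsilon\beta)$.

### C. Error control and choice of thresholds

From now on we take
$$
z_n(\gamma)=(1+1/n)\big(|\log\gamma|+2\sqrt n\log(n+1)\big).
$$
These thresholds do not depend on $K$. The multiplicity correction enters through the group sizes in $G_n$.

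**Theorem IV.1.** Assume (A1). For all $K\ge1$ and $\alpha,\beta>0$ with $\alpha+\beta<1$, both tests belong to $\Delta(\alpha,\beta)$. Moreover, for each $(\theta^0,\theta^1)\in\Theta^0\times\Theta^1$ there are $c,c'>0$, independent of $K,A,\alpha,\beta$, such that
$$
\mathrm P_{\boldsymbol\theta}(\hat T>n)\le Ke^{-cn}\qquad\text{for all }n\ge c'(1+\lambda). \tag{5}
$$

### D. Asymptotic upper bound and asymptotic optimality

**Theorem IV.2.** Assume (A1). Along every regular sequence satisfying (1),
$$
\limsup \mathrm E_{\boldsymbol\theta}[\hat T]/\lambda\le t^* .
$$

Combining the three theorems gives the main result.

**Corollary IV.1.** Assume (A1) and (A2). Along every sequence satisfying (1),
$$
\mathrm E_{\boldsymbol\theta}[T^*]\sim\mathcal L^*_{\boldsymbol\theta}.
$$
Along regular sequences, $0<t^*<\infty$ and
$$
\mathcal L^*_{\boldsymbol\theta}\sim(1-\alpha-\beta)\,t^*\lambda .
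$$
If $\alpha,\beta\to0$, then also $\mathrm E_{\boldsymbol\theta}[\hat T]\sim\mathcal L^*_{\boldsymbol\theta}$. If $\log K=o(\lambda)$, then also $\mathcal L_{\boldsymbol\theta}\sim\mathcal L^*_{\boldsymbol\theta}$.

The adaptive-likelihood test of [1] does not have this property.

**Proposition IV.1.** Let $T^\circ$ be the stopping time of [1], with thresholds at least 1 and a fixed common initial estimate different from $\theta^0$ and $\theta^1$. Then $\liminf\mathrm E_{\boldsymbol\theta}[T^\circ]/K>0$ as $K\to\infty$.

For levels that are fixed or polynomially small in $K$, that test therefore loses a factor of order at least $K/\log K$.

## V. Numerical studies

The following are evaluations of Corollary IV.1, not simulations.

**Gaussian means.** Take unit variance, $\Theta^0=(-\infty,-\delta]$ and $\Theta^1=[\delta,\infty)$, as in [1], and put $\omega=\theta^1-\theta^0$. For $\mu\in\Theta^1$ and $y=\mu-\theta^0-\sqrt{2r}$, we have $g(r;\theta^0,\mu)=y_+^2/2$ and $h(r;\theta^0,\mu)\le(-y)_+^2/2$. In Case 2,
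$$
\frac{\mathcal L^*_{\boldsymbol\theta}}{1-\alpha-\beta}\sim\frac2{\omega^2}\max\Big\{\sqrt{\log m_0}+\sqrt{\log\tfrac{m_1}\beta},\ \sqrt{\log m_1}+\sqrt{\log\tfrac{m_0}\alpha}\Big\}^2 .
$$
When $a=b=0$, the right side is the familiar fixed-sample threshold for exact recovery; see [11].

In Case 3, suppose $s\ge1$ and $(s\theta^1+\theta^0)/(s+1)\ge\delta$. Minimizing over $y$ gives $V(r)=\frac{s}{2(s+1)}(\omega-\sqrt{2r})^2$ for $r<\omega^2/2$. Hence
$$
\frac{\mathcal L^*_{\boldsymbol\theta}}{1-\alpha-\beta}\sim\frac2{\omega^2}\max\Big\{\log\tfrac K\alpha,\ \Big(\sqrt{\log K}+\sqrt{(1+\tfrac1s)|\log\beta|}\Big)^2\Big\}.
$$

**Hidden weak signals.** Take Bernoulli streams with $\Theta^0=\{0.5\}$, $\Theta^1=\{0.6,0.99\}$, $\theta^1=0.99$, $s=1$ and $\alpha=\beta=K^{-2}$. The binding term in (2) has $R=0.6$ and $p=2$, so
$$
\mathcal L^*_{\boldsymbol\theta}\sim\frac{2.5\,\log K}{I(0.99,0.6)+\frac12\log1.04}\approx5.22\log K .
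$$
Deleting $h$ from (2) would give about $4.93\log K$. The truth has one signal, while the least favorable alternative has about $K^{0.40}$.

## VI. Future directions

Our results are first-order and keep $\theta^0,\theta^1$ fixed. Second-order terms uniform in $K$, and distributions that approach each other as $K$ grows, remain to be studied. The test refines its bins slowly and minimizes over subsets, and we make no claim about its computational cost or its efficiency in small samples. A practical version would be useful, as would an extension to active sampling.

## Appendix A. Proofs

### Proof of Theorem III.1

Small $t$ are blocked, so $t^*>0$. Indeed, $g(r;\theta^0,\theta^1)$ is at most $I_{01}$, vanishes for $r\ge I_{10}$, and bounds $V(r)$ from above. The mirrored bounds hold for $g(r;\theta^1,\theta^0)$. In Case 1, $\bar I^0\le I_{01}$ if $s<K$ and $\bar I^1\le I_{10}$ if $s>0$. Finally, $x_0,x_1,a,b$ are not all zero.

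Apply a uniformly random relabeling before running a test, and undo it afterwards. This preserves membership in $\Delta(\alpha,\beta)$ and averages the expected sample size over relabelings. It therefore suffices to consider tests whose law is equivariant under relabeling.

Fix $0<t<t'$ with $t'$ blocked, and let $n=\lfloor t\lambda\rfloor$. We show, uniformly over such tests, that
$$
\mathrm P_{\boldsymbol\theta}(T\le n)\le\alpha+\beta+o(1). \tag{6}
$$
The theorem follows from $\mathrm E[T]\ge n\mathrm P(T>n)$ on letting $t\uparrow t^*$.

*Change of measure.* Fix $R^i\in\bar\Theta^i$ and integers $0\le u\le m_0$, $0\le v\le m_1$. Consider the sets $B$ with $|B\setminus A|=u$ and $|A\setminus B|=v$. Let $Z$ be the average, over these $B$, of the time-$n$ likelihood ratio of $(B,R^0,R^1)$ to $\boldsymbol\theta$, computed with the densities $f_{R^i}$. We claim that
$$
\mathrm E_{\boldsymbol\theta}[Z;\,T\le n,\,D=A]\le\frac\gamma M,\qquad M=\binom{m_1+u-v}{u}\binom{m_0-u+v}{v}, \tag{7}
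$$
where one may take $\gamma=\beta$ if $u\ge1$, and $\gamma=\alpha$ if $v\ge1$.

Suppose first that $R^i\in\Theta^i$, and fix $B$. There are $M$ sets $A'$ with $|B\setminus A'|=u$ and $|A'\setminus B|=v$. Under $(B,R^0,R^1)$, the events $\{T\le n,D=A'\}$ are disjoint and equally likely, and each is an error of the stated type. Each thus has probability at most $\gamma/M$, which gives (7).

For general $R^i$, replace $f_{R^i}$ by $f_{R^i}\wedge f_{\vartheta^i}$ with $\vartheta^i\in\Theta^i$. The bound then holds, and the left side falls by at most $nK\max_i\int(f_{R^i}-f_{\vartheta^i})_+d\nu$. By (A2) this loss can be made arbitrarily small.

Since $\mathrm P_{\boldsymbol\theta}(D\ne A)\le\alpha+\beta$, inequality (7) implies (6) whenever
$$
n^{-1}\log(MZ/\gamma)\ge c-o_P(1)\quad\text{for some }c>0. \tag{8}
$$

Put $r=x_0/t$ and $r'=x_0/t'$. For a law $R$, let $\bar Y_u$ be the average in Lemma B.3, formed from the noise streams with $P=\theta^0$. Either $r'<r$ or both vanish. Lemma B.3(a) therefore applies to the minimizer defining $g(r';\theta^0,R)$, and gives
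$$
n^{-1}\log\bar Y_1\ge-g(r';\theta^0,R)-o_P(1). \tag{9}
$$

*Case 1.* By symmetry suppose $t'\bar I^0\le b$. Choose $(B,R^0,R^1)$ with $B\not\subseteq A$ and divergence from $\boldsymbol\theta$ less than $b/t$. The corresponding $Z$ is at least $2^{-K}$ times its likelihood ratio. The law of large numbers gives (8).

*Case 2.* By symmetry suppose the first inequality of (3) holds at $t'$. If $x_1+b>0$, take $R^i=\theta^i$ and $(u,v)=(1,0)$. Then $Z=\bar Y_1$ and $M=m_1+1$, so (9) gives (8) with $c=(x_1+b)(1/t-1/t')$.

If $x_1+b=0$, then $g(r';\theta^0,\theta^1)=0$, so $t'I_{10}\le x_0$. The second inequality of (3) then holds with a positive right side, and the mirrored argument applies.

*Case 3.* If $s\ge1$ and $t'I_{10}\le x_0+a$, take $R^i=\theta^i$ and $(u,v)=(0,1)$. Then $M=m_0+1$ and $n^{-1}\log Z\to-I_{10}$ in probability, which gives (8).

Otherwise $t'V(r')\le b$, and either $s=0$ or $r'<I_{10}$.

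Suppose $b>0$. With the convention $0\cdot\infty=0$, choose $R\in\bar\Theta^1$ and $v\in\{0,s\}$ such that
$$
g(r';\theta^0,R)+(s-v)\big[I(\theta^1,R)-h'\big]+v(I_{10}-r')<b/t,
$$
where $h'=h(r';\theta^0,R)$. Take $(R^0,R^1)=(\theta^0,R)$ and $u=\lceil e^{n\eta}\rceil$. Here $\eta=0$ if $h'=0$, and $\eta\in(0,h')$ otherwise. Since $h'\le r/2$, we have $u=o(m_0)$. Therefore
$$
n^{-1}\log M\to(s-v)\eta+vr,
$$
$$
n^{-1}\log Z=n^{-1}\log\bar Y_u-(s-v)I(\theta^1,R)-vI_{10}+o_P(1).
$$
If $h'=0$, then (8) follows from (9). If $h'>0$, then $\eta<h(r;\theta^0,R)$ and Lemma B.3(b) gives $\bar Y_u\ge1-o_P(1)$. In that case (8) follows on taking $\eta$ close to $h'$.

Suppose $b=0$. Lemma B.2(b) forces $s=0$, and hence $x_0=1$. By compactness, $V(r')=0$ gives some $R\in\bar\Theta^1$ with $I(R,\theta^0)\le r'<r$. Take $(R^0,R^1)=(\theta^0,R)$ and $(u,v)=(1,0)$. Lemma B.3(a) gives $Z\ge1-o_P(1)$, so (7) yields $\mathrm P_{\boldsymbol\theta}(T\le n,D=\emptyset)\le\beta+o(1)$. Since $\mathrm P_{\boldsymbol\theta}(D\ne\emptyset)\le\alpha$, we again obtain (6).

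Finally, without equivariance (7) still holds with $M=1$. If $\log K=o(\lambda)$, every choice above has $\log M=o(n)$. The proof then applies to all tests, and so to $\mathcal L_{\boldsymbol\theta}$. ∎

### Proof of Theorem IV.1

We use Agrawal's inequality [21, Theorem I.3]. If $\hat P$ is the empirical law of $m$ independent draws from a law $P$ on $J$ points, then
$$
\mathrm E\,e^{wmI(\hat P,P)}\le(1-w)^{-(J-1)},\qquad 0\le w<1 .
$$
The variables $G_n(A_i,\theta^i)$, $i=0,1$, are independent and have the form $mI(\hat P,P)$ with $J\le\sqrt n$. Their sum bounds $G_n(A)$. Taking $w=n/(n+1)$ gives
$$
\mathrm P_{\boldsymbol\theta}\big(G_n(A)\ge z_n(\gamma)\big)\le\gamma(n+1)^{-2}.
$$
Hence $A\in\mathcal C_n(\gamma)$ for all $n$ with probability at least $1-\gamma$. For $\gamma=\alpha$ this event implies $\hat D\subseteq A$. For $\gamma=\beta$ it implies $\hat D\supseteq A$. The randomized version has error rates at most $(1-\varepsilon)\gamma+\varepsilon\gamma=\gamma$.

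It remains to prove (5), which also gives almost sure termination. Observe that $\hat T\le n$ whenever
$$
G_n(B)\ge z_n(\beta)\ \text{ for all }B\not\subseteq A,\qquad G_n(B)\ge z_n(\alpha)\ \text{ for all }B\not\supseteq A. \tag{10}
$$
By the log-sum inequality, for disjoint unions of bins $E_1,\dots,E_L$,
$$
G_n(S,R)\ge\sum_{l}\psi\big(N(S,E_l),|S|R^{\otimes n}(E_l)\big). \tag{11}
$$
Each fixed question defines a union of bins for all large $n$. We also use the elementary bounds
$$
\psi(N,\mu)\ge N\big(\log(N/\mu)-1\big),\qquad \psi(N,\mu)\ge(\sqrt N-\sqrt\mu)^2. \tag{12}
$$

By (A1), choose boxes $U_i\ni\theta^i$ whose closures miss $\bar\Theta^{1-i}$. Lemma B.1 and compactness give $c>0$ such that, for large $n$,
$$
(\theta^i)^{\otimes n}(U_i^c)\le e^{-cn},\qquad \sup_{R\in\Theta^{1-i}}R^{\otimes n}(U_i)\le e^{-cn}.
$$
With probability at least $1-Ke^{-cn}$, every stream of $A_i$ has its empirical law in $U_i$, for both $i$. On this event, (11) and (12) give $G_n(B)\ge cn-\log K-1$ for every $B\ne A$.

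The first condition in (10) is vacuous when $s=K$, and the second when $s=0$. Hence (10) holds for $n\ge c'(1+\lambda)$ if $c'$ is large enough. ∎

### Proof of Theorem IV.2

Fix $t>t^*$, and put $n=\lceil t\lambda\rceil$ and $r_i=x_i/t$. By (5), $\hat T/\lambda$ is uniformly integrable. It therefore suffices to prove $\mathrm P_{\boldsymbol\theta}(\hat T>n)\to0$.

Let $\mathcal B_i=\{Q:I(Q,\theta^i)\le r_i\}$ if $m_i\ge1$, and $\mathcal B_i=\emptyset$ otherwise. These compact sets are disjoint. In Case 1 each is empty or equal to $\{\theta^i\}$. In the other cases, disjointness follows from the failure of (3) or (4) at $t$.

**Step 1: reduction to a deterministic argument.** For each $i$, each $U\in\mathcal U$ and each question $E$, the following statements hold with probability tending to one:

- **(T1)** If $U\supseteq\mathcal B_i$, then $N(A_i,U)=m_i$.
- **(T2)** If $U\ni\theta^i$, then $N(A_i,U)\ge0.9\,m_i$.
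- **(T3)** $\big|\sqrt{N(A_i,E)}-\sqrt{m_i(\theta^i)^{\otimes n}(E)}\big|\le\sqrt n$.

Statement (T1) follows from Lemma B.1 and a union bound, since $\min_{U^c}I(\cdot,\theta^i)>r_i$. The other two follow from Markov's inequality. For (T3), a binomial variable $N$ with mean $\mu$ satisfies $\mathrm E(\sqrt N-\sqrt\mu)^2\le1$.

Place all the experiments on one probability space. There are countably many statements. By diagonalization and Borel–Cantelli, any subsequence has a further subsequence along which, almost surely, each statement holds eventually. Fix such an outcome. It is enough to show that (10) holds eventually.

Suppose it does not. Passing to subsequences freely, we find sets $B$ depending on $n$ and laws $R_n^j\in\Theta^j$ with the following properties. Write $B_1=B$, $B_0=[K]\setminus B$ and $G=\sum_jG_n(B_j,R_n^j)$. Then one of
$$
B\not\subseteq A,\ \ \limsup G/n\le b/t;\qquad\qquad B\not\supseteq A,\ \ \limsup G/n\le a/t \tag{13}
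$$
holds along the whole subsequence. Moreover,
$$
R_n^j\to R^j\in\bar\Theta^j,\qquad n^{-1}\log(|B_j|\vee1)\to\rho_j<\infty .
$$
In particular $G=O(n)$.

**Step 2: the cost of finitely many streams.** Suppose $B_j$ contains at least $k_0$ noises and $k_1$ signals, where $k_0,k_1$ are fixed. Then
$$
\liminf\frac{G_n(B_j,R^j_n)}n\ge\sum_{i:\,k_i\ge1}k_i\Big(\min_{Q\in\mathcal B_i}I(Q,R^j)-\rho_j\Big)_+ . \tag{14}
$$
To see this, take disjoint neighborhoods $U_i\in\mathcal U$ of the $\mathcal B_i$. By (T1), $N(B_j,U_i)\ge k_i$. Now (11), (12) and Lemma B.1 give (14) with $\bar U_i$ in place of $\mathcal B_i$. Shrink the neighborhoods and use lower semicontinuity.

**Step 3: if $m_i\to\infty$, then $R^i=\theta^i$ and $\rho_i\le r_i$.** Along a subsequence, one group $S=B_j$ contains at least half of $A_i$. Write $R_n,R,\rho$ for $R^j_n,R^j,\rho_j$.

By (T2), each box $U\ni\theta^i$ satisfies
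$$
N(S,U)\ge0.4\,m_i\to\infty. \tag{15}
$$
Since $G=O(n)$, (12) forces $\liminf n^{-1}\log(|S|R_n^{\otimes n}(U))\ge0$. Applying Lemma B.1 and shrinking $U$ gives $I(\theta^i,R)\le\rho$.

Next, each box $U\ni R$ satisfies
$$
N(S,U)/|S|\to1. \tag{16}
$$
Indeed, $R_n^{\otimes n}(U^c)\le e^{-cn}$ eventually, for some $c>0$. If a fixed fraction $\xi>0$ of $S$ lay outside $U$, then $G\ge\xi|S|(cn+\log\xi-1)$. This is impossible because $|S|\to\infty$.

We now show that $R\in\mathcal B_i$. This is clear if $R=\theta^i$. Otherwise, convexity gives $I(Q,R)<\rho$ for every $Q\ne\theta^i$ on the segment from $\theta^i$ to $R$. For any box $U\ni Q$, the expected count $|S|R_n^{\otimes n}(U)$ then grows exponentially, by Lemma B.1. As $\psi(0,\mu)=\mu$ and $G=O(n)$, the box is eventually occupied. By (T1), $Q\in\mathcal B_0\cup\mathcal B_1$. The segment is connected and starts in $\mathcal B_i$, so it lies in $\mathcal B_i$.

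By (T1), a small box around $R$ thus contains only streams of $A_i$. Hence (16) gives $|S|\le(1+o(1))m_i$, and so $\rho\le r_i$. With this bound on $|S|$, (15) and (16) are compatible only if $R=\theta^i$. Finally, (A1) forces $j=i$.

**Step 4: Cases 1 and 2.** In Case 1 we may take $B$ constant, and $\rho_0=\rho_1=0$. Summing (14) over $j$ bounds $\liminf G/n$ below by the divergence from $\boldsymbol\theta$ to $(B,R^0,R^1)$. As $t$ is not blocked, this contradicts (13).

In Case 2, if $B\not\subseteq A$, Steps 2 and 3 give
$$
\liminf G/n\ge g(r_0;\theta^0,\theta^1)-r_1>b/t .
$$
The possibility $B\not\supseteq A$ is symmetric. Both contradict (13).

**Step 5: in Case 3, $\rho_1\le h(r_0;\theta^0,R^1)$.** Suppose not, and write $m=|B|$. Then $\rho_1>0$, so $K$ grows exponentially in $n$. By (A1), $R^1\ne\theta^0$.

Take $d$ and $Q$ from Lemma B.2(c), and let $U$ be a small box of level $d$ around $Q$. Put $p_n=(\theta^0)^{\otimes n}(U)$ and $q_n=(R^1_n)^{\otimes n}(U)$. The strict inequalities of that lemma, together with Lemma B.1 at level $d$, give $c>0$ such that eventually
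$$
1+\sqrt{Kp_n}+mp_n\le e^{-cn}\,mq_n. \tag{17}
$$
Thus the alternative predicts a detectable excess of streams in $U$. We must rule out that the fitted noise law $R_n^0$ absorbs this excess.

For a question $E$, let
$$
\mu(E)=(K-m)(R_n^0)^{\otimes n}(E)+m(R_n^1)^{\otimes n}(E).
$$
By (11), (12) and the triangle inequality in $\mathbb R^2$, we have $|\sqrt{\mu(E)}-\sqrt{N([K],E)}|\le\sqrt G$. Combining this with (T3), and using that $s$ is constant, gives
$$
\big|\mu(E)-K(\theta^0)^{\otimes n}(E)\big|=O\Big(\sqrt{nK(\theta^0)^{\otimes n}(E)}+n\Big). \tag{18}
$$

Apply (18) to the questions about the first observation. For every level-$d$ cell $C$,
$$
|R_n^0(C)-\theta^0(C)|=O\big(m/K+\sqrt{n/K}\big).
$$
There are finitely many such cells. Hence $R_n^0(C)\ge(1-\delta_n)\theta^0(C)$ for all of them, with $\delta_n\in[0,1]$ and $\delta_n=O(m/K+\sqrt{n/K})$. The event $U$ depends only on the level-$d$ cells of the observations, so
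$$
(K-m)(R_n^0)^{\otimes n}(U)\ge(K-m)(1-\delta_n)^np_n\ge Kp_n-mp_n-nK\delta_np_n .
$$
Now apply (18) to $U$, and use $p_n\le\sqrt{p_n}$. We obtain
$$
mq_n=O\big(n^{3/2}(1+\sqrt{Kp_n}+mp_n)\big),
$$
which contradicts (17).

**Step 6: conclusion in Case 3.** We may take $v=|A\setminus B|$ constant. Steps 2 and 3 give
$$
\liminf G_n(B_0,R_n^0)/n\ge v(I_{10}-r_0).
$$
If $v\ge1$ this exceeds $a/t$, which excludes the second option in (13). So the first option holds, and $B$ contains a noise.

Abbreviate $g=g(r_0;\theta^0,R^1)$ and $h=h(r_0;\theta^0,R^1)$. By (14),
$$
\liminf G/n\ge v(I_{10}-r_0)+(s-v)\big[I(\theta^1,R^1)-\rho_1\big]+(g-\rho_1)_+ .
$$
Step 5 gives $\rho_1\le h$. By Lemma B.2(a), either $h=0$ or $g=0$, so $(g-\rho_1)_+=g$. The right side is therefore at least $V(r_0)>b/t$. This contradicts (13). ∎

### Proof of Corollary IV.1

Consider a regular sequence. By (5), $\mathrm E_{\boldsymbol\theta}[\hat T]=O(\lambda)$, so Theorem III.1 gives $t^*<\infty$.

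We have $\varepsilon\to0$ and $|\log\varepsilon|=o(\lambda)$, because $\lambda\ge\log(K/\max(\alpha,\beta))$. Replacing the levels by $(\varepsilon\alpha,\varepsilon\beta)$ therefore changes neither $t^*$ nor the first order of $\lambda$. Theorem IV.2 gives
$$
\mathrm E_{\boldsymbol\theta}[T^*]\le1+\big(1-(1-\varepsilon)(\alpha+\beta)\big)(t^*+o(1))\lambda .
$$
Both tests are equivariant, so their expected sample sizes bound $\mathcal L^*_{\boldsymbol\theta}\ge\mathcal L_{\boldsymbol\theta}$ from above. All claims for regular sequences now follow from Theorem III.1. The statements about ratios extend to arbitrary sequences, since every subsequence has a regular subsequence. ∎

### Proof of Proposition IV.1

Let $L(n;\cdot)$ be the joint likelihood. The adaptive likelihood of [1] is $\hat L(n)=\prod_{\ell\le n}\prod_kf_{\hat\theta_k(\ell-1)}(X_k(\ell))$, where the estimates use past data only. Stopping at time $n$ requires $\hat L(n)\ge L(n;\boldsymbol\theta')$ for every $\boldsymbol\theta'\in\mathcal S$ whose signal set differs from the declared one.

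Put $W_n=\hat L(n)/L(n;\boldsymbol\theta)$, and obtain $\boldsymbol\theta'$ from $\boldsymbol\theta$ by switching the status of stream 1. The declared set is wrong for at least one of $\boldsymbol\theta,\boldsymbol\theta'$. Stopping therefore requires
$$
W_n\ge\min\{1,\,L(n;\boldsymbol\theta')/L(n;\boldsymbol\theta)\}. \tag{19}
$$
The process $\sqrt{W_n}$ is a nonnegative supermartingale. The initial estimate is wrong in every stream, so $\mathrm E\sqrt{W_1}\le e^{-\kappa K}$ for some $\kappa>0$. Ville's inequality gives
$$
\mathrm P\big(\sup\nolimits_{n\ge1}W_n\ge e^{-\kappa K}\big)\le e^{-\kappa K/2}.
$$
By the strong law, with probability tending to one, the right side of (19) exceeds $e^{-\kappa K}$ for all $n\le\kappa K/(2\max(I_{01},I_{10}))$. With probability tending to one, the test does not stop in this range. ∎

## Appendix B. Supporting lemmas

A superscript $(d)$ denotes a quantity computed from the restrictions to level-$d$ cells. We use two standard facts [22]. First, $D_p$ is nondecreasing in $p\ge1$, where $D_1=I$. Second, $D_p^{(d)}\uparrow D_p$ as $d\to\infty$.

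The first lemma is Sanov's theorem for converging laws.

**Lemma B.1.** Let $R_n\to R$ in $\mathcal M$. For open $U$ and closed $F$,
$$
\liminf\tfrac1n\log R_n^{\otimes n}(U)\ge-\inf_UI(\cdot,R),\qquad
\limsup\tfrac1n\log R_n^{\otimes n}(F)\le-\inf_FI(\cdot,R).
$$
The same holds at each fixed level $d$, with $I^{(d)}$ in place of $I$.

*Proof.* At level $d$ there are at most $(n+1)^{2^d}$ empirical types. The probability of a type $Q$ lies between $(n+1)^{-2^d}e^{-nI^{(d)}(Q,R_n)}$ and $e^{-nI^{(d)}(Q,R_n)}$. Joint lower semicontinuity gives the upper bound. Approximating a given $Q$ by types supported within its support gives the lower bound.

In $\mathcal M$, an open set contains a box around each of its points, and $I^{(d)}\le I$. This gives the lower bound. A compact set on which $I(\cdot,R)>c$ is covered by finitely many boxes on whose closures the corresponding $I^{(d)}(\cdot,R)$ exceeds $c$. This gives the upper bound. ∎

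**Lemma B.2.**

(a) If $h(r;P,R)>0$, then $g(r;P,R)=0$.

(b) If $s\ge1$ and $r<I_{10}$, then $V(r)>0$.

(c) If $R\ne P$ and $\rho>h(r;P,R)$, there are a level $d$ and a law $Q$ on its cells such that
$$
I^{(d)}(Q,R)<I^{(d)}(Q,P),\qquad I^{(d)}(Q,R)+\tfrac12\big(r-I^{(d)}(Q,P)\big)_+<\rho .
$$

*Proof.* (a) For some $p$ we have $I(R,P)\le D_p(R,P)<r$. Take $Q=R$ in the definition of $g$.

(b) Suppose $I(\theta^1,R)$ and $D_p=D_p(R,\theta^0)$ are finite. Let $R_p$ have $\theta^0$-density proportional to $(dR/d\theta^0)^p$. Then
$$
0\le I(\theta^1,R_p)=pI(\theta^1,R)-(p-1)(I_{10}-D_p).
$$
Also $r-D_p\le(r/I_{10})(I_{10}-D_p)$. It follows, for every $R$, that
$$
I(\theta^1,R)-h(r;\theta^0,R)\ge(1-r/I_{10})\,I(\theta^1,R).
$$
Thus $V(r)$ is at least the smaller of $I_{10}-r$ and
$$
\min\big\{I(Q,R)+(1-r/I_{10})I(\theta^1,R):\ I(Q,\theta^0)\le r,\ R\in\bar\Theta^1\big\}.
$$
This minimum is attained by compactness. It could vanish only at $Q=R=\theta^1$, which is infeasible.

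(c) We first show that $h^{(d)}\downarrow h$. Choose near-maximizers $p_d$ for $h^{(d)}$, converging along a subsequence to $p$. If $p=1$, then $h^{(d)}\to0$. Otherwise, for $1<p'<p$,
$$
\lim_d h^{(d)}\le\frac{p-1}p\big(r-D_{p'}(R,P)\big)_+\le\frac{p-1}{p}\cdot\frac{p'}{p'-1}\,h .
$$
Let $p'\uparrow p$. Since $h^{(d)}\ge h$, the claim follows.

Fix $d$ such that $h^{(d)}<\rho$ and the restrictions of $R$ and $P$ differ. We work at this level and drop the superscript. If $I(R,P)\ge r$, take $Q=R$.

Otherwise $R\ll P$. Put $\phi(p)=\log\sum_CR(C)^pP(C)^{1-p}$ and $Q_p=R^pP^{1-p}e^{-\phi(p)}$, on the support of $R$. Then
$$
I(Q_p,P)=p\phi'(p)-\phi(p),\qquad I(Q_p,R)=(p-1)\phi'(p)-\phi(p).
$$
For $p\ge1$ their difference is $\phi'(p)\ge\phi'(1)=I(R,P)>0$.

If $I(Q_p,P)=r$ for some $p\in(1,2]$, take $Q=Q_p$. Then $I(Q,R)=((p-1)r-\phi(p))/p\le h<\rho$.

If there is no such $p$, continuity gives $I(Q_2,P)<r$. For $Q=Q_2$ we then have
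$$
I(Q,R)+\tfrac12\big(r-I(Q,P)\big)=\tfrac12\big(r-\phi(2)\big)\le h<\rho .\qquad∎
$$

The last lemma uses the truncated second-moment method familiar from sparse detection [15].

**Lemma B.3.** Consider $m\ge1$ independent streams of law $P\ll\nu$, where $n^{-1}\log m\to r$. Put $Y_k=\prod_{\ell\le n}(f_R/f_P)(X_k(\ell))$. Let $\bar Y_u$ be the average of $\prod_{k\in S}Y_k$ over all $u$-element sets $S$ of streams.

(a) If $Q=P$ or $I(Q,P)<r$, then $n^{-1}\log\bar Y_1\ge-I(Q,R)-o_P(1)$. If $I(R,P)<r$, then $\bar Y_1\ge1-o_P(1)$.

(b) If $0<\eta<h(r;P,R)$ and $u=\lceil e^{n\eta}\rceil$, then $\bar Y_u\ge1-o_P(1)$.

*Proof.* (a) We may assume $I(Q,R)<\infty$. Let $W_k$ be the likelihood ratio of $Q$ to $P$ in stream $k$. For small $\xi>0$ define
$$
E_k=\big\{W_k\le e^{n(I(Q,P)+\xi)},\ \ Y_k\ge W_ke^{-n(I(Q,R)+\xi)}\big\}.
$$
The average $\bar W=m^{-1}\sum_kW_k1_{E_k}$ has mean $Q^{\otimes n}(E_1)\to1$. If $I(Q,P)<r$, its variance is at most $e^{n(I(Q,P)+\xi)}/m\to0$. If $Q=P$, its variance is at most $P^{\otimes n}(E_1^c)\to0$.

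Hence $\bar W\to1$ in probability. The first claim follows from $\bar Y_1\ge e^{-n(I(Q,R)+\xi)}\bar W$. For the second, take $Q=R$, so that $\bar Y_1\ge\bar W$.

(b) Choose $p\in(1,2]$ with $p\eta<(p-1)(r-D_p(R,P))$. Then $R\ll P$, $\mathrm EY_1=1$ and
$$
\delta:=u^pm^{1-p}\,\mathrm EY_1^p\to0 .
$$
Let $\tilde Y_k=Y_k1\{Y_k\le m/u\}$. Then
$$
1-\delta/u\le\mathrm E\tilde Y_1\le1,\qquad \mathrm E\tilde Y_1^2\le\delta m/u^2 .
$$
Let $\tilde Z\le\bar Y_u$ be the average formed from the $\tilde Y_k$. The first bound gives $\mathrm E\tilde Z\ge1-\delta$.

Let $H$ be the size of the intersection of two independent uniform $u$-element sets. Since $\mathrm E\binom Hj\le\binom uj(u/m)^j$,
$$
\mathrm E\tilde Z^2\le\mathrm E\,(1+\delta m/u^2)^H\le(1+\delta/u)^u\le e^\delta .
$$
Thus $\tilde Z\to1$ in $L^2$. ∎
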